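# Blocked Collaborative Bandits: Phase–Regret Trade-offs without Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In blocked collaborative bandits, $M$ users from a few hidden clusters each receive $T$ recommendations from $N$ items, and no user may receive an item more than $B$ times. Pal, Suggala, Shanmugam and Jain obtain per-user regret $\widetilde O(\sqrt{T(1+N/M)})$ in $O(\log T)$ phases, for $B=\Theta(\log T)$ and under spectral assumptions on the rewards. We determine how far the number of phases can be reduced once these assumptions are dropped.

Suppose that the noise is Gaussian, there are $O(1)$ clusters of comparable sizes, $M=\Theta(N)$, and $T^2\le N\le T^{O(1)}$. Without a budget, $O(\log\log T)$ phases give regret $\widetilde O(\sqrt T)$. For every $B\le T^{0.99}$, we prove that $\Theta(\log T/\log\log T)$ phases are necessary and sufficient.

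For two clusters and $B=T^{o(1)}$ we also find the leading constant. With a large fixed number $r$ of phases, the minimax regret is $T^{1/2+(1+o_r(1))/(4r)}$. If the phase boundaries are fixed in advance, the excess exponent is at least $1.85$ times larger. Our algorithm runs in polynomial time and allows $B=1$.

## 1 Introduction

A recommendation system learns about one user from the ratings of others. It typically does so in phases: it serves users from the current model, pools their feedback, and retrains. It must also respect the fact that a user consumes a film or a book only a few times.

Bresler, Chen and Shah [2] modelled this constraint with hidden user clusters. Pal et al. [1] named the problem *blocked collaborative bandits* and gave the algorithm B-LATTICE. It assumes a well-conditioned, incoherent reward matrix, and its analysis needs a budget $B$ at least as large as the number of phases. They ask for weaker assumptions and a smaller budget.

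Ordinary bandits reach near-minimax regret in $O(\log\log T)$ batches [4, 5]. One might therefore hope to remove the assumptions and cut both the phases and the budget to $\log\log T$. We show that this is impossible. Fewer phases require a *larger* budget, and $O(\log\log T)$ phases require $B=T^{1-o(1)}$.

| Result | Budget | Spectral assumptions | Times data are pooled | Regret |
|---|---|---|---|---|
| [1], explore-then-commit | $1$ | yes | $1$ | $\widetilde O(T^{2/3})$ |
| [1], B-LATTICE | $\Theta(\log T)$ | yes | $O(\log T)$ | $\widetilde O(\sqrt T)$ |
| **This work** | $T$ | no | $O(\log\log T)$ | $\widetilde O(\sqrt T)$ |
| **This work** | $\le T^{0.99}$ | no | $\Theta(\log T/\log\log T)$, optimal | $\widetilde\Theta(\sqrt T)$ |
| **This work**, two clusters | $T^{o(1)}$ | no | large fixed $r$ | $T^{\frac12+\frac{1+o_r(1)}{4r}}$, optimal |

*Table 1. Per-user regret for $O(1)$ clusters of comparable sizes, $M=\Theta(N)$ and $T^2\le N\le T^{O(1)}$. Our rows assume Gaussian noise.*

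**This Work.** The best policy for a user plays her top $k=T/B$ items, called *golden* in [1]. Assume Gaussian noise, $N\ge k^2$, $M\ge k$, and $k$ above an absolute constant. We prove that every algorithm that pools data $r$ times has regret

$$\widetilde\Omega\Big(\min\Big\{T,\ \sqrt T\,(N/M)^{1/4}\,k^{1/(4r)}\Big\}\Big)$$

on some two-cluster instance. The algorithm may choose its pooling times adaptively, and each user may react to her own feedback between them.

We give an algorithm whose number of poolings has the same leading term for two clusters, and is larger by a constant factor for $O(1)$ clusters. We also prove a stronger lower bound for fixed pooling times.

In the setting of Table 1 with $B=T^{o(1)}$, the need for $\Omega(\log T/\log\log T)$ poolings survives if either the conditioning or the incoherence assumption of [1] is kept. We do not claim it when both are kept.

**Techniques.** Let two clusters differ by about $\epsilon$ on about $k$ hidden items. Without a budget, one such item classifies every user, since it can be sampled repeatedly. With a budget, $j$ known items give each user's label a signal-to-noise ratio of only $jB\epsilon^2$. A rating of another hidden item then carries about $jB\epsilon^4$ nats about it.

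A fraction $k/N$ of the $MT$ exploratory ratings land on such items. Hence one phase multiplies the number of known items by about

$$g=MT^2\epsilon^4/N,$$

and $\log k/\log g$ phases are needed to avoid regret $\epsilon T$. The lower bound makes this precise by changing one item at a time. The algorithm attains this growth rate, and it starts growing a set only after a test shows that a split will result.

**Other Related Work.**

*Limited adaptivity.* For ordinary bandits, the excess minimax exponent decays exponentially in the number of batches, on both fixed and adaptive grids [4, 5]. Nearly logarithmic batch lower bounds appear in [5] for gap-dependent regret; ours concern minimax regret. Local adaptivity between communication rounds follows [6, 7].

*Information recursions.* Bounding the multiplicative growth of information per round is an idea of Price and Woodruff [8]. It was applied to eigenvector estimation in [9]. The closest lower bound is that of Kacham and Woodruff [10], who show that recovering a dense low-rank matrix from polynomially fewer than $n^2$ linear measurements per round takes $\Omega(\log n/\log\log n)$ rounds. Here queries are single entries, the signal is sparse, the objective is regret, and the obstruction disappears without the budget.

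*Clustered users.* Without a budget, Lee et al. [11] avoid spectral assumptions by finding one separating item and sampling it repeatedly; see also [12, 13]. Ariu et al. [3] study noisy recommendation without repetition. We take from [1] the scheme of refining groups while accepting and rejecting items. We use Gaussian cloning [14] to reuse observations.

## 2 Problem Setting and Background

**Notation.** Put $L=2+\log(MNT)$. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $L$. "With high probability" (w.h.p.) means with failure probability at most $e^{-cL}$, for a constant $c$ as large as we wish.

**Problem Setting.** Let $B$ divide $T$, and let $k=T/B\le N$. In each of $T$ rounds, every user receives one item. When user $u$ receives item $i$ for the $b$-th time, $b\le B$, she *plays the slot* $(u,i,b)$ and observes $P_{ui}+\xi_{uib}$. The noises $\xi_{uib}$ are independent $\mathcal N(0,1)$ variables throughout this paper.

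The class $\mathcal P_{C,\tau}$ consists of the matrices $P\in[-1,1]^{M\times N}$ whose users can be partitioned into at most $C$ clusters with identical rows and size ratios at most $\tau$. If $i_u(t)$ is the item given to $u$ in round $t$, the regret is

$$\mathrm{Reg}=\frac1M\sum_u\Big(B\max_{|S|=k}\sum_{i\in S}P_{ui}-\mathbb E\sum_{t\le T}P_{u,i_u(t)}\Big).$$

**Definition 1.** An algorithm *pools $r$ times* if it uses times $0=t_0\le t_1\le\dots\le t_{r+1}=T$ with the following properties.

- The time $t_{l+1}$ is determined by a shared random seed and all data up to $t_l$.
- For $t_l<t\le t_{l+1}$, the item $i_u(t)$ is determined by the same information and the past feedback of $u$.

Its schedule is *fixed* if $t_1,\dots,t_r$ are deterministic. We write $\mathsf R_r$ for the minimax regret on $\mathcal P_{2,2}$ among algorithms that pool $r$ times.

### 2.1 Reusing Observations

Given $Y\sim\mathcal N(\mu,1)$, draw independent $\zeta_1,\dots,\zeta_D\sim\mathcal N(0,D)$ with average $\bar\zeta$. The variables $Y+\zeta_d-\bar\zeta$ have covariance matrix $D\,I$, so they are independent $\mathcal N(\mu,D)$ variables. Doing this in every slot gives $D$ independent reward *tables*.

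A group $G$ of users *reads* item $i$ at *rate* $p$ and *depth* $b$ as follows. Each user is selected by an independent $\chi_u\sim\mathrm{Bernoulli}(p)$. A selected user requests her first $b$ slots of $i$ and reports their average $y_{ui}\sim\mathcal N(P_{ui},D/b)$ in a specified table. Slots played earlier are looked up instead of replayed. We write $\widehat{\mathbb E}[Z]=(p|G|)^{-1}\sum_{u\in G}\chi_uZ_u$.

**Lemma 1.** *Let $|G|=\Omega(M)$ and $1/M\le p\le1$. Let $(Z_u,Z'_u)$ be independent pairs of possibly degenerate Gaussians, independent of $\chi$. Suppose $|\mathbb EZ_u|+\mathrm{sd}(Z_u)\le\alpha$ and $|\mathbb EZ'_u|+\mathrm{sd}(Z'_u)\le\alpha'$. Then w.h.p. $\widehat{\mathbb E}[ZZ']$ is within $O(L\alpha\alpha'/\sqrt{pM})$ of its mean.*

*Proof.* By Cauchy–Schwarz, $\mathbb E|\chi_uZ_uZ'_u|^q\le p\,q!\,(c\alpha\alpha')^q$ for integers $q\ge2$. Apply Bernstein's inequality. ∎

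## 3 Main Results

**Theorem 1 (upper bound).** *Fix $C$ and $\tau$. There is a constant $a$ such that the following holds whenever $N\ge k^2$, $M\ge L^a$ and $\lambda\ge L^a$. Put*

$$R=\lambda\sqrt{T(1+N/M)},\qquad g=\frac{MR^4}{NT^2}.$$

*A polynomial-time algorithm has regret at most $L^aR$ on $\mathcal P_{C,\tau}$ and pools at most*

$$(C-1)\Big(\Big\lceil\frac{\log k}{\log g}\Big\rceil+3\Big)+C\Big\lceil\log_2\Big(1+\frac{\log T}{\log\lambda}\Big)\Big\rceil\tag{1}$$

*times.*

The second term of (1) is the familiar cost of batched elimination. The first is the cost of the budget, and it cannot be avoided.

**Theorem 2 (lower bound).** *There are absolute constants $c,K_0>0$ such that, if $K=\min\{k,N/k,M\}\ge K_0$, then for every $r\ge1$,*

$$\mathsf R_r\ge c\,\min\Big\{T,\ \sqrt{T/L}\,(N/M)^{1/4}K^{1/(4r)}\Big\}.$$

*This holds even when the $2\times N$ matrix $X$ of cluster rewards has condition number $O(1)$.*

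Thus regret $R<cT$ forces $r\ge\log K/\log(L^2g/c^4)$, with $g$ as in Theorem 1. For $C=2$ and $K=k$, this is the leading term of (1), up to an additive $O(\log L)$ in the denominator.

The remaining statements take $T\to\infty$ in the following regime.

**Assumption 1.** $M=\Theta(N)$ and $T^2\le N\le T^{O(1)}$.

**Corollary 1.** *Suppose Assumption 1 holds.*

1. *Fix $C,\tau\ge2$. If $B\le T^{0.99}$, then $\Theta(\log T/\log\log T)$ poolings are necessary and sufficient for regret $\widetilde O(\sqrt T)$ on $\mathcal P_{C,\tau}$. If $B=T$, then $O(\log\log T)$ suffice.*
2. *Let $k=T^{\omega+o(1)}$ with $0<\omega\le1$. For every $\gamma>0$, every sufficiently large fixed $r$, and all large $T$,*
$$T^{\frac12+\frac{\omega-\gamma}{4r}}\le\mathsf R_r\le T^{\frac12+\frac{\omega+\gamma}{4r}}.$$

*Proof.* Here $K=k$, so the lower bounds follow from Theorem 2. For the upper bounds, note that $g\ge\lambda^4$. Take $\lambda=L^a$ in part 1. In part 2 take $\lambda=T^{(\omega+\gamma/2)/(4r)}$, which makes (1) at most $r\omega/(\omega+\gamma/2)+O(\log r)\le r$. ∎

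The algorithm decides from the data when to pool. This freedom is worth a power of $T$.

**Theorem 3 (fixed schedules).** *Suppose Assumption 1 holds and $B=T^{o(1)}$. Let $\beta=3/(3-\ln4)=1.859\ldots$. For every $\gamma>0$, every sufficiently large fixed $r$, and all large $T$, every algorithm with $r$ fixed pooling times has worst-case regret at least $T^{\frac12+\frac{\beta-\gamma}{4r}}$ on $\mathcal P_{2,2}$.*

**Proposition 1 (incoherent instances).** *Suppose Assumption 1 holds and $B=T^{o(1)}$. Restrict $\mathcal P_{2,2}$ to instances in which $X$ has rank two and its right singular vectors have entries $O(N^{-1/2})$. Every algorithm that pools $r\ge1$ times still has worst-case regret $\widetilde\Omega(T^{1/2+1/(16r)})$.*

**Remark 1.** Assumption 1 of [1] has a third clause. It asks that every set $S$ of at least polylogarithmically many rows of the right singular matrix have least nonzero singular value $\widetilde\Omega(\sqrt{|S|/M})$. Read literally, no large incoherent instance with $C=2$ and $M=N$ satisfies it. Indeed, some $\lceil\sqrt N\rceil$ rows have directions in an arc of length $O(N^{-1/2})$. Adding two linearly independent rows gives a least nonzero singular value $O(N^{-1/2})$. We therefore do not impose this clause.

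## 4 The Algorithm

Assume $R<T$, since otherwise any policy will do. Set

$$\epsilon_*=R/T,\qquad\kappa=\sqrt{\tau C},\qquad\eta=1/(100L).$$

Let $\Gamma=O(\eta^{-C})$ be an integer such that the unit sphere of $\mathbb R^C$ splits into $\Gamma$ cells of angular diameter at most $\eta$. Each batch uses three fresh tables, so we take $D=O(L)$ to be three times (1). Finally, let the integer $\Lambda$ be of order a sufficiently large power of $L$. For $\delta\in[\epsilon_*,2]$ define

$$b_\delta=\min\{B,\lceil\delta^{-2}\rceil\},\qquad s_\delta=\Big\lceil\frac R{B\delta}\Big\rceil,\qquad p_\delta=\frac{\Lambda}{Mb_\delta^2\delta^4}.$$

**Groups and batches.** Each group keeps a set of accepted items, a set of active items, a precision $\epsilon$, and an interval $I_i$ of length $2\kappa\epsilon$ for every active item. Initially there is one group, all items are active, $\epsilon=1$ and $I_i=[-\kappa,\kappa]$.

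The *load* of a batch is the largest number of slots requested by one user. Its length is the load plus $B$ times the number of items accepted just before it. A user first plays her unplayed slots of accepted items, then her unplayed requested slots, and then other active slots in a fixed order.

A group repeats Algorithm 1 until $\epsilon=\epsilon_*$. It then runs a last batch with no requests and nominal load $T$. Groups run independently, data are pooled whenever a batch ends, and everything stops at round $T$. If (1) would be exceeded, the algorithm plays arbitrarily from then on.

**Algorithm 1 (one phase).** Put $\epsilon'=\max\{\epsilon_*,\sqrt{\epsilon\epsilon_*}/\lambda\}$. The *scales* are the numbers $\epsilon',2\epsilon',4\epsilon',\dots$ that are at most $2$. Steps 1 and 2 form one batch and use different tables.

1. *Means.* Let $\nu=\Lambda/(M\epsilon'^2)$. Read each active item at rate $\min\{1,\nu\}$ and depth $\lceil\nu\rceil$. Let $\hat\mu_i$ be $\widehat{\mathbb E}[y_{\cdot i}]$ clipped to $[-1,1]$. For the rest of the phase, write $\tilde y_{ui}=y_{ui}-\hat\mu_i$.
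2. *Screening.* For each scale $\delta$, sample each active item with probability $\min\{1,\Lambda/s_\delta\}$. Read the sampled items at rate $p_\delta$ and depth $b_\delta$. Flag $i$ if its *energy* $\widehat{\mathbb E}[\tilde y_{\cdot i}^2]-D/b_\delta$ is at least $\delta^2/2$.
3. Go through the scales in decreasing order. If at least $\min\{s_\delta,\Lambda\}/2$ items flagged at scale $\delta$ are still active, call Split$(\delta)$ and end the phase. Otherwise $\delta$ is *passed*, and if $\delta<\epsilon$ we prune as follows.
   - Set $\epsilon=\delta$. Replace each active $I_i$ by its subinterval of length $2\kappa\delta$ whose centre is nearest to $\hat\mu_i$.
   - Let $k'$ be $k$ minus the number of accepted items, and let $\theta$ be the $k'$-th largest active centre.
   - Accept items with centre above $\theta+2\kappa\delta$, and reject those with centre below $\theta-2\kappa\delta$. Both kinds cease to be active.

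**Algorithm 2 (Split$(\delta)$).** Put

$$J=\Big\lceil\frac1{B\delta^2}\Big\rceil,\quad J'=\Big\lceil\frac\Lambda{B\delta^2}\Big\rceil,\quad b'=\min\Big\{B,\Big\lceil\frac\Lambda{\delta^2}\Big\rceil\Big\},\quad j_t=\min\{J,\lceil g\rceil^t\}.$$

Let $h$ be the first $t\ge0$ with $j_t=J$. Run the steps below in parallel for all powers of two $s\in[\max\{1,s_\delta/(8\Gamma)\},N]$. In them, $S_t$ is a fresh sample containing each active item with probability $\min\{1,2\Lambda j_t/s\}$. The set $W_t$ consists of its $16\Gamma\Lambda j_t$ highest-ranked items, or of all of them if there are fewer.

1. *Seed (one batch).* Rank $S_0$ by energy, measured as in the screening step. Start one parallel *chain* for each *anchor* $i_0\in W_0$.
2. *Growth (one batch for each $0\le t<h$).* Compute $f=\mathrm{Probe}(W_t,j_t,B)$. From the third table, read each $i\in S_{t+1}$ at rate $p_\delta/j_t$ and depth $B$. Rank $S_{t+1}$ by $\widehat{\mathbb E}[f\tilde y_{\cdot i}]$.
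3. *Classification (one batch).* Compute $f=\mathrm{Probe}(W_h,J',b')$. Join two users if their scores differ by at most $\delta/(50C)$ in every surviving chain. The connected components become groups and inherit the current state.

**Probe$(W,j,b)$.** Read $W\cup\{i_0\}$ from the first table at rate $1$ and depth $b_\delta$. Form the Gram estimates

$$\widehat{\mathbb E}[\tilde y_{\cdot i}\tilde y_{\cdot i'}]-\mathbf 1\{i=i'\}D/b_\delta.$$

Choose $j$ items of $W$ with estimated squared norm at least $\delta^2/25$ and estimated cosine with the anchor at least $\cos2\eta$. Drop the chain if this is impossible. In the same batch, read $W$ from the second table at rate $1$ and depth $b$. The score $f_u$ is the average of these $\tilde y_{ui}$ over the chosen items.

**Proof Sketch of Theorem 1.** Passing a scale shows that the group is homogeneous enough to prune. Failing it shows that many items separate the group, and a polylogarithmic fraction of them point in almost the same direction. One chain follows that direction and splits the group, so there are at most $C-1$ calls to Split. A batch at precision $\epsilon$ has load $\widetilde O(R/\epsilon)$ and costs $\widetilde O(R)$.

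## 5 Conclusion and Future Work

With Gaussian noise and Assumption 1, the guarantee of [1] extends to every budget without spectral assumptions. For $B\le T^{0.99}$, its number of phases can then be reduced by a factor of order $\log\log T$ and no more.

We have not determined the exact exponents for small $r$, whether $\beta$ is optimal, or whether the factor $C-1$ is needed. Our upper bound also leaves open non-Gaussian noise and catalogues with $N<k^2$.

## A Detailed Proof of Theorem 1

Constants here depend on $C$ and $\tau$. The numbers $\eta,\Gamma,D$ do not depend on $\Lambda$, and we choose $a$ so that $M,\lambda\ge\Lambda$.

Requests depend only on the tables and the algorithm's coins, so we may analyse them as if the run were never cut off. We condition on earlier batches and show inductively that each group is a union of clusters. Only polynomially many high-probability events are used, so their failure adds $O(1)$ to the regret.

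For $\delta\in[\epsilon_*,2]$, the definitions give

$$R\delta\ge\lambda^2(1+N/M),\qquad \frac{MR^2\delta^2}N\ge g\ge\lambda^4,\qquad Mb_\delta^2\delta^4\ge\min\Big\{M,\frac{gN}{k^2}\Big\}\ge\Lambda,\tag{2}$$

$$b_\delta\delta^2\le5,\qquad s_\delta b_\delta\delta^2\ge1,\qquad(1+N/M)/\epsilon'^2\le R/\epsilon.\tag{3}$$

In particular $p_\delta\le1$. Also $MB\epsilon_*^2\ge\lambda^2N/k\ge\Lambda$, so $\lceil\nu\rceil\le B$. For $t<h$ we have $Bj_t\delta^2<1$, and hence $b_\delta=B$.

For a group $G$, put $\langle x,x'\rangle=|G|^{-1}\sum_{u\in G}x(u)x'(u)$, and define the residuals $x_i(u)=P_{ui}-\hat\mu_i$. They have norm at most $2$. They lie in the space of vectors constant on clusters, which has dimension at most $C$. Every cluster has at least $M/\kappa^2$ users, so $\|x\|_\infty\le\kappa\|x\|$ on this space.

### A.1 Main Analysis

**Lemma 2.** *W.h.p. the following hold.*

- *(a) $|\langle x_i,\mathbf 1\rangle|\le\epsilon'/100$.*
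- *(b) Every energy or Gram estimate at scale $\delta$ is within $\eta^3(\|x_i\|+\delta)(\|x_{i'}\|+\delta)$ of $\langle x_i,x_{i'}\rangle$.*
- *(c) In a growth step, let $\bar x$ be the average residual of the items chosen by Probe. Then $\widehat{\mathbb E}[f\tilde y_{\cdot i}]$ is within $\eta^3(\|\bar x\|+\delta)(\|x_i\|+\delta)$ of $\langle\bar x,x_i\rangle$.*

*Proof.* (a) If $\nu\le1$, Lemma 1 with $Z'=1$ gives error $O(L\sqrt{D/\Lambda}\,\epsilon')$. If $\nu>1$, the error before clipping is a centred Gaussian of variance $O(D\epsilon'^2/\Lambda)$.

(b) Apply Lemma 1 with $\alpha=\kappa\|x_i\|+\sqrt{D/b_\delta}$, the analogous $\alpha'$, and a rate of at least $p_\delta$. By (3), $\alpha\sqrt{b_\delta}\,\delta=O(\sqrt D)(\|x_i\|+\delta)$. The error is therefore $O(LD/\sqrt\Lambda)(\|x_i\|+\delta)(\|x_{i'}\|+\delta)$.

(c) Condition on the first table. Then $f_u\sim\mathcal N(\bar x(u),D/(Bj_t))$ is independent of $\tilde y_{ui}$. Take $\alpha'=\kappa\|\bar x\|+\sqrt{D/(Bj_t)}$. Since $Bj_t\delta^2<1$, we have $\alpha'\sqrt{Bj_t}\,\delta=O(\sqrt D)(\|\bar x\|+\delta)$. The calculation in (b) now applies at rate $p_\delta/j_t$.

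Taking $\Lambda$ large gives all three claims. ∎

**Lemma 3.** *W.h.p., when scale $\delta$ is passed, at most $R/(B\delta)$ active items have $\|x_i\|\ge\delta$. When Split$(\delta)$ is called, at least $s_\delta/4$ active items have $\|x_i\|\ge\delta/2$, and $\epsilon\le2\delta$.*

*Proof.* Condition on the mean estimates. They determine the active set at each scale, should that scale be reached. By Lemma 2(b), a sampled item is flagged if $\|x_i\|\ge\delta$, and is not flagged if $\|x_i\|<\delta/2$.

If $s_\delta\le\Lambda$, every item is sampled and both counts follow. Otherwise they follow from Chernoff bounds: $s_\delta$ items contribute $\Lambda$ samples on average, while $s_\delta/4$ items contribute $\Lambda/4$.

Finally, either scale $2\delta$ was passed, or $\delta>1\ge\epsilon$. ∎

**Lemma 4.** *W.h.p. Split$(\delta)$ divides the group into at least two parts, each a union of clusters.*

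*Proof.* **A popular direction.** Consider the levels $\phi=(\delta/2)(1-\eta)^m$ for integers $0\le m\le\log_2N$. All are at least $\delta/4$. Among active items, put

$$H=\{i:\|x_i\|\ge\phi\},\qquad H^+=\{i:\|x_i\|\ge(1-\eta)\phi\}.$$

The first $H$ is nonempty and there are at most $N$ items, so some level has $|H^+|\le2|H|$. Fix that level. Let $H^*$ consist of the items of $H$ whose directions lie in the most populated cell. By Lemma 3 and (2),

$$|H^+|\le2\Gamma|H^*|,\qquad|H^*|\ge\frac{s_\delta}{4\Gamma}\ge\frac{\Lambda}{B\delta^2}.$$

Thus $|H^*|\ge J'$, and one of the guesses satisfies $s\le|H^*|<2s$. For this guess, Chernoff bounds give

$$|S_t\cap H^*|\ge\min\{\Lambda j_t,|H^*|\},\qquad|S_t\cap H^+|\le16\Gamma\Lambda j_t.$$

Consequently $W_t\supseteq S_t\cap H^*$, provided that every sampled item of $H^*$ outranks every sampled item outside $H^+$. We prove this ranking property by induction.

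**Seed.** By Lemma 2(b), energies in $H^*$ are at least $\phi^2(1-25\eta^3)$. Energies outside $H^+$ are at most $\phi^2((1-\eta)^2+25\eta^3)$. So the property holds for $t=0$, and some chain has its anchor in $H^*$. We follow that chain.

**Growth.** An item that passes the norm test in Probe has norm at least $\delta/6$. Its estimated cosine with the anchor then has error at most $100\eta^3\le\eta^2/2$. Hence every item of $W_t\cap H^*$ passes both tests, and the chain survives.

Every chosen item makes an angle of at most $3\eta$ with the anchor, and so does their average $\bar x$. Therefore $\|\bar x\|\ge\delta/7$, and $\bar x$ is within angle $4\eta$ of every item of $H^*$. By Lemma 2(c), the ranking statistic divided by $\|\bar x\|$ is

$$\text{at least }\phi(\cos4\eta-40\eta^3)\text{ on }H^*,\qquad\text{at most }\phi(1-\eta+40\eta^3)\text{ outside }H^+.$$

As $\eta\le1/200$, the first bound exceeds the second. This completes the induction.

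**Classification.** Our chain survives the last Probe because $J'\le\min\{\Lambda J,|H^*|\}$. Since $b'J'\ge\Lambda/\delta^2$, w.h.p. every score in every surviving chain is within $\delta/(100C)$ of its mean. The means are constant on clusters, so each cluster is a clique.

In our chain, $\|\bar x\|\ge\delta/7$ and $|\langle\bar x,\mathbf1\rangle|\le\delta/100$. Hence $\max\bar x-\min\bar x\ge\delta/8$. Along an edge, $\bar x$ changes by at most $\delta/(25C)$. If the graph were connected, the range of $\bar x$ over its at most $C$ clusters would be at most $\delta/25$. So the graph is disconnected. ∎

**Lemma 5.** *W.h.p. every batch run at precision $\epsilon$ has load $\widetilde O(R/\epsilon)$, and the run needs no more poolings than (1) allows.*

*Proof.* Sampling items with probability $q$ and reading them at rate $p$ and depth $b$ has load $O(b(Nqp+L))$ w.h.p. Using (3), and the middle inequality of (2) in the last row, we obtain these loads.

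| Step | Load |
|---|---|
| Means | $\widetilde O(1+N/(M\epsilon'^2))$ |
| Screening or seed at scale $\delta$ | $\widetilde O\big(b_\delta+N/(Ms_\delta b_\delta\delta^4)\big)=\widetilde O\big((1+N/M)/\delta^2\big)$ |
| Probe | $\widetilde O(\delta^{-2})$ |
| Reading $S_{t+1}$ | $\widetilde O\big(B+Ng/(MR\delta^3)\big)=\widetilde O(R/\delta)$ |

There are $\widetilde O(1)$ scales and chains. By (3), the first batch of a phase has load $\widetilde O(R/\epsilon)$. By (2), the batches of Split have load $\widetilde O(R/\delta)$, and there $\epsilon\le2\delta$. The last batch has load $T=R/\epsilon_*$.

By Lemma 4, at most $C-1$ phases call Split. Each uses $h+3$ batches. Since $J\le\lceil T^2/(BR^2)\rceil\le k$, we have $h\le\lceil\log k/\log g\rceil$.

Every other phase uses one batch, and either reaches $\epsilon_*$ or halves $\log(\lambda^2\epsilon/\epsilon_*)$. This quantity starts below $2\log\lambda+\log T$ and exceeds $2\log\lambda$ while $\epsilon>\epsilon_*$. So each cluster takes part in at most $\lceil\log_2(1+\log T/\log\lambda)\rceil$ such phases. ∎

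### A.2 Analyzing the Regret

Fix a user $u$. Let $Q_i$ be the point nearest to $P_{ui}$ in the last interval that her group assigned to item $i$.

**Replacing $P_u$ by $Q$.** When an interval $I$ is pruned to $I'$ at scale $\delta$,

$$\operatorname{dist}(P_{ui},I')\le\operatorname{dist}(P_{ui},I)+(|x_i(u)|-\kappa\delta)_+.$$

To see this, note that $I'$ is either $[\hat\mu_i-\kappa\delta,\hat\mu_i+\kappa\delta]$ or its shortest translate into $I$, in which case it shares an endpoint with $I$.

All scales $\delta''\ge\delta$ were passed. By Lemma 3, the last term sums over active items to at most

$$\sum_{\delta''\ge\delta}2\kappa\delta''\cdot\frac R{B\delta''}=O(LR/B).$$

There are $\widetilde O(1)$ prunings, so $\sum_i|P_{ui}-Q_i|=\widetilde O(R/B)$. No item is played more than $B$ times. Hence replacing $P_u$ by $Q$ changes her regret by $\widetilde O(R)$.

**Pruning is exact for $Q$.** Let $\theta_u$ be the $k$-th largest entry of $Q$. We claim that

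- accepted items have $Q_i>\theta_u$;
- rejected items have $Q_i<\theta_u$;
- active items have $|Q_i-\theta_u|\le4\kappa\epsilon$.

This holds initially. Suppose it holds before a pruning. Then $\theta_u$ is the $k'$-th largest active entry. Each $Q_i$ lies in all the intervals assigned to $i$, so $|\theta-\theta_u|\le\kappa\delta$. The three claims follow from the pruning rule.

In particular, at least $k$ items are always accepted or active, so a permitted slot is always available.

**Counting plays.** Her regret with respect to $Q$ equals

$$\sum_{\text{played slots}}(\theta_u-Q_i)_++\sum_{\text{unplayed slots}}(Q_i-\theta_u)_+.\tag{4}$$

Let her batches have precisions $\epsilon_1\ge\dots\ge\epsilon_m$, where $m=O(L)$. Let $e_l$ count her plays, up to the end of batch $l$, of items that had not been accepted by the start of batch $l$.

If she has played all accepted slots by the end of batch $l$, then $e_l$ is at most the sum of the loads so far, which is $\widetilde O(R/\epsilon_l)$. Otherwise $l=m$, the last batch contains only accepted items, and $e_m\le e_{m-1}$. In either case, batch $l$ contributes at most $4\kappa\epsilon_le_l=\widetilde O(R)$ to the first sum in (4).

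Fewer than $T$ slots have $Q_i>\theta_u$, and she plays at least $T-e_m$ of them. So the second sum has at most $e_m$ nonzero terms. If all accepted slots were played, these terms belong to active items and are each at most $4\kappa\epsilon_m$. Otherwise they belong to items that were active in batch $m-1$, and $e_m\le e_{m-1}$. In both cases the sum is $\widetilde O(R)$.

All steps take polynomial time, and Theorem 1 follows. ∎

## B Proof of the Lower Bounds

### B.1 The Instances

Call $2\lfloor N/4\rfloor$ items *public* and the remaining $N'\ge N/2$ items *hidden*. Put $\rho=8k/N'$, so that $\rho\le16k/N\le1/2$. For $(MNT)^{-1}\le\epsilon\le1/4$, set

$$P_{ui}=o_i+\epsilon z_uv_i.$$

The $z_u$ are independent uniform signs. A hidden item has $o_i=0$, and independently takes $v_i=+1$ or $v_i=-1$ with probability $\rho/2$ each, and $v_i=0$ otherwise. The public items follow one of two patterns:

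- **(W)** $o_i=-\epsilon\sqrt\rho$ and $v_i=0$.
- **(I)** $o_i=-1/2$, with $v_i=+1$ on half of them and $v_i=-1$ on the rest.

Let $\mathcal E$ be the event that each sign occurs between $k$ and $8k$ times among the hidden $v_i$, and at least $M/3$ times among the $z_u$. Chernoff bounds give $\Pr(\mathcal E^c)\le6e^{-\min\{k,M\}/18}\le1/4$.

On $\mathcal E$ the instance lies in $\mathcal P_{2,2}$, and $X$ has rows $o\pm\epsilon v$ with $o\perp v$. Its singular values are $\sqrt2\|o\|_2$ and $\sqrt2\epsilon\|v\|_2$, with right singular vectors along $o$ and $v$. Under (W), both singular values are $\Theta(\epsilon\sqrt k)$. Under (I), both singular vectors have entries $O(N^{-1/2})$.

Expectations below include the draw of the instance. Let $Bj(t)$ be the expected number of plays of hidden items with $v_i\ne0$ up to time $t$, averaged over users. Let $Bj_{\rm pub}$ be the same quantity for public items up to time $T$. It is zero under (W).

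On $\mathcal E$, the best policy earns $\epsilon$ in every round. No item pays more, and only hidden items with $v_i\ne0$ can pay a positive amount. Hence, for every deterministic $t\le T$,

$$\sup_{P\in\mathcal E}\mathrm{Reg}\ge\epsilon\big(\tfrac34t-Bj(t)\big).\tag{5}$$

### B.2 Growth in One Phase

**Lemma 6.** *There is an absolute constant $c_1$ with the following property. Suppose $c_1L^2\epsilon^4T^2\le N$, and $t_l\le n_l$ almost surely for a number $n_l$. Put*

$$\Psi_l=1+j_{\rm pub}+j(t_l),\qquad\Psi_*=2(1+j_{\rm pub}+64k^2/N).$$

*Then*

$$\Psi_{l+1}\le\Psi_*+g_l\Psi_l,\qquad\text{where } g_l=c_1L^2\epsilon^4\,n_lTM/N.$$

*Proof.* Fix a user $u$. Her *view* consists of the seed, all data up to $t_l$, and her own data up to $t_{l+1}$. Within this view, let $n_{wi}$ count the plays of item $i$ by user $w$. Let $S_{wi}$ be the sum of those rewards after subtracting $o_i$ from each. User $w$ has at most $\nu_w$ plays in the view, where $\nu_u=T$ and $\nu_w=n_l$ for $w\ne u$.

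**Step 1: what is known about a label.** Put $h_w=\epsilon\sum_iv_iS_{wi}$. Actions and phase lengths are determined by earlier parts of the view. So, given $v$, the density of the view relative to the instance $P_{wi}=o_i$ is

$$\mathbb E_z\prod_w\exp\Big(z_wh_w-\frac{\epsilon^2}2\sum_iv_i^2n_{wi}\Big)=\prod_w\cosh(h_w)\exp\Big(-\frac{\epsilon^2}2\sum_iv_i^2n_{wi}\Big).\tag{6}$$

Thus $m_w:=\mathbb E[z_w\mid v,\text{view}]=\tanh h_w$. Let $F_w=\sum_iv_i^2n_{wi}$. The noise part of $z_wh_w$ is a stopped martingale, so

$$\mathbb Em_w^2\le\mathbb E[m_wh_w]=\mathbb E[z_wh_w]=\epsilon^2\,\mathbb EF_w.\tag{7}$$

**Step 2: changing one item.** For a hidden item $i$, let $\mathbb P_i^0,\mathbb P_i^+,\mathbb P_i^-$ be the joint laws of the view and $(v_{i'})_{i'\ne i}$, given $v_i=0,+1,-1$. Put

$$D_i=\tfrac12\big(\mathrm{KL}(\mathbb P_i^0\|\mathbb P_i^+)+\mathrm{KL}(\mathbb P_i^0\|\mathbb P_i^-)\big).$$

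By (6), with $m_w$ evaluated at $v_i=0$,

$$\frac{d\mathbb P_i^\pm}{d\mathbb P_i^0}=\prod_we^{-\epsilon^2n_{wi}/2}\big(\cosh(\epsilon S_{wi})\pm m_w\sinh(\epsilon S_{wi})\big).$$

The weighted AM–GM inequality gives

$$\cosh^2x-m^2\sinh^2x=(1-m^2)\cosh^2x+m^2\ge(\cosh x)^{2(1-m^2)}.$$

Also $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, and Wald's identity gives $\mathbb E_i^0S_{wi}^2=\mathbb E_i^0n_{wi}$. The leading terms therefore cancel:

$$D_i\le\sum_w\mathbb E_i^0\Big[\frac{\epsilon^2n_{wi}}2-(1-m_w^2)\log\cosh(\epsilon S_{wi})\Big]\le\sum_w\mathbb E_i^0\Big[\frac{\epsilon^4S_{wi}^4}{12}+\frac{\epsilon^2m_w^2S_{wi}^2}2\Big].\tag{8}$$

**Step 3: summing over items.** Let

$$\Xi_w=\max_{i\le N,\ b\le B}(\xi_{wi1}+\dots+\xi_{wib})^2/b.$$

Then $\Pr(\Xi_w>x)\le2NBe^{-x/2}$, so $\mathbb E\Xi_w^2=O(L^2)$. Truncating at $2\log(4NB/\epsilon^2)=O(L)$ gives $\mathbb E[m_w^2\Xi_w]\le O(L)\,\mathbb Em_w^2+\epsilon^2$.

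If $v_i=0$, then $S_{wi}^2\le\Xi_wn_{wi}$. Since $n_{wi}\le B$,

$$\sum_{i:v_i=0}S_{wi}^4\le\Xi_w^2B\nu_w,\qquad\sum_{i:v_i=0}S_{wi}^2\le\Xi_w\nu_w.$$

For $Z\ge0$ we have $\mathbb E_i^0Z\le2\,\mathbb E[Z\mathbf1\{v_i=0\}]$. Combining these facts with (7) and (8),

$$\sum_{i\text{ hidden}}D_i\le O(L^2\epsilon^4)\sum_w\nu_w(B+\mathbb EF_w).\tag{9}$$

The average over $u$ of the right side is $O(L^2\epsilon^4B)(Mn_l\Psi_l+T\Psi_{l+1})$.

**Step 4: from information to plays.** For densities $p,q$ we have $q\le2p+2(\sqrt q-\sqrt p)^2$ and $\int(\sqrt q-\sqrt p)^2\le\mathrm{KL}(p\|q)$. The count $n_{ui}\in[0,B]$ is a function of the view, so

$$\tfrac12(\mathbb E_i^+n_{ui}+\mathbb E_i^-n_{ui})\le2\,\mathbb E_i^0n_{ui}+2BD_i.$$

Multiply by $\rho/B$, sum over hidden $i$, and average over $u$. Using $\sum_i\mathbb E_i^0n_{ui}\le2T$, $\rho B\le16T/N$ and (9), we obtain, for a suitable $c_1$,

$$j(t_{l+1})\le\frac{64k^2}N+\frac{c_1L^2\epsilon^4T}{2N}\big(Mn_l\Psi_l+T\Psi_{l+1}\big).$$

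The coefficient of $\Psi_{l+1}$ is at most $1/2$. Add $1+j_{\rm pub}$ to both sides and rearrange. ∎

### B.3 Proof of Theorem 2 and Proposition 1

For Theorem 2, use pattern (W), with $n_0=0$ and $n_l=T$ for $l\ge1$. Then $\Psi_*\le130k/K$. Put $K'=K/1040\ge1$. Let $\epsilon\le1/4$ be as large as possible subject to

$$c_1L^2\epsilon^4T^2M/N\le\tfrac12K'^{1/r}.$$

Since $K'\le M$, Lemma 6 applies. Also $\epsilon\ge(MNT)^{-1}$ when $K_0$ is large. Iterating the lemma gives

$$j(T)\le\Psi_*\sum_{l=0}^r2^{-l}K'^{\,l/r}\le2K'\Psi_*\le k/4.$$

By (5), some instance in $\mathcal E$ has regret at least $\epsilon T/2$. This is the claimed bound. ∎

For Proposition 1, use pattern (I). We may assume that the regret is at most $T^{2/3}$ throughout $\mathcal E$, as otherwise we are done. On $\mathcal E$, each play of a public item costs at least $1/4$. Hence

$$Bj_{\rm pub}\le4T^{2/3}+T\Pr(\mathcal E^c)\le5T^{2/3}.$$

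For large $T$ this gives $\Psi_*\le130k/T^{1/4}$. The preceding argument now applies with $T^{1/4}$ in place of $K$. ∎

### B.4 Proof of Theorem 3

We may assume $\gamma<1$. Put $d=(\beta-\gamma)/(4r)$, and take $r$ large enough that $d\le1/8$. Suppose that a fixed schedule achieves worst-case regret below $T^{1/2+d}$. Discard poolings at time $0$ and write $t_l=T^{1-x_l}$. One schedule must now serve every value of $\epsilon$.

**A constraint at each scale.** For $0\le x\le1/8$, use pattern (W) with $\epsilon=2T^{x+d-1/2}$, and stop the algorithm at $t=\lceil T^{1-x}\rceil$. Since $\epsilon t/2\ge T^{1/2+d}$, inequality (5) forces $j(t)\ge t/(4B)$.

Apply Lemma 6 to the stopped algorithm with $n_l=t_l$. Its hypothesis holds because $\epsilon\le2T^{-1/4}$ and $N\ge T^2$. We have $\Psi_*\le130$ and $g_l=T^{4x+4d-x_l+o(1)}$, so $\Psi_{l+1}\le131\max\{1,g_l\}\Psi_l$. The poolings before $t$ are those with $x_l>x$. As $r$ is fixed, it follows that, uniformly in $x$,

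$$\sum_{l:\,x_l>x}(4x+4d-x_l)_+\ge1-x-o(1).\tag{10}$$

Put $y_0=4d/3$, $y=x+y_0$ and $y_l=x_l+y_0$. Let $n(y)=\#\{l:y_l>y\}$. The left side of (10) equals

$$\sum_{l:\,y_l>y}(4y-y_l)_+=3y\,n(y)-\int_y^{4y}n(z)\,dz.\tag{11}$$

**Solving the constraints.** Define $\alpha_0=0$ and $\alpha_{i+1}=(1+\alpha_i\ln4)/3$. Then $\alpha_i\to1/(3-\ln4)=\beta/3$. Choose $m$ and $\sigma>0$, depending only on $\gamma$, so that $3(1-\sigma)\alpha_m>\beta-\gamma$.

For large $r$ and then large $T$, inequality (10) shows that (11) is at least $1-\sigma$ for all $y\in[y_0,4^my_0]$. We claim that, for $0\le i\le m$,

$$n(y)\ge(1-\sigma)\alpha_i/y\qquad\text{for }y\in[y_0,4^{m-i}y_0].$$

This is trivial for $i=0$. Substituting the claim for $i$ into the integral gives $3y\,n(y)\ge(1-\sigma)(1+\alpha_i\ln4)$ on the next range, which is the claim for $i+1$. Finally,

$$r\ge n(y_0)\ge\frac{3(1-\sigma)\alpha_m}{4d}>\frac{\beta-\gamma}{4d}=r,$$

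a contradiction. ∎
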